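\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}
\title{A Short Proof of Value Decomposition for\\ One-Dimensional Feasibility Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes-optimal sampling policies are usually too expensive to compute. Cashore, Kumarga and Frazier found an exception: when the points of an interval are classified under a Markov process prior, at a fixed cost per sample, the optimal value is a sum over the gaps between observations. We give a short proof of this theorem in its full generality. Once the randomness outside a gap is fixed, any policy acts inside the gap as a deterministic policy for that gap alone. The decomposition then follows from Fubini's theorem.
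\end{abstract}

\section{Introduction}

We consider the problem of choosing where to sample a one-dimensional Markov process, and when to stop, in order to classify each point of an interval, for instance as lying above or below a threshold. The main theorem of Cashore, Kumarga and Frazier \cite[Theorem 1]{CKF} states that the value of this problem is the sum of the values of the gaps between the points already observed. We prove it by comparing payoffs outcome by outcome on one probability space.

The theorem belongs to a family of decomposition results in sequential decision making. These include results for independent alternatives with sampling costs \cite{XF}, for Lagrangian relaxations of weakly coupled dynamic programs \cite{AM}, and for observation selection in finite chain graphical models \cite{KG}. Those works use dynamic programming. With a continuum of locations and merely measurable data, that route needs measurability of the value function and measurable selection of near-optimal actions \cite{BS}.

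The proof in \cite{CKF} works with policies instead. One lemma discards observations outside the interval. A second lemma shrinks the class of policies in three stages. The interval is then split at one observed point, and the theorem follows by induction on the number of observations.

Our contribution is to replace the two lemmas and that induction with one construction, which replays a policy with the randomness outside a gap held fixed. The construction
\begin{itemize}
\item applies to arbitrary policies, so the class of policies need not be reduced first;
\item treats all gaps at once, together with any observations outside the interval;
\item produces explicit deterministic policies, so no Bellman equation or selection theorem is needed.
\end{itemize}

The ingredients have precedents. Fixing the inputs of all subproblems but one is a standard way to prove direct sum theorems in query complexity; see \cite[Section 4]{JKS}. Giving each subproblem its own random sequence is the stack-of-rewards model for bandits \cite[Section 4.6]{LS}. From \cite{CKF} we keep the policy that handles subintervals one after another, which gives the easy inequality. The idea of skipping samples outside an interval also appears there, in the proof of Lemma 4.

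Section \ref{sec:problem} recalls the model, Section \ref{sec:main} states and proves the theorem, and Section \ref{sec:conclusion} concludes. The appendix verifies two standard facts.

\section{Problem Description}
\label{sec:problem}

We use the model of \cite{CKF}. Let $Y=(Y(x):x\ge0)$ be a real-valued Markov process. A \emph{history} $K$ is a finite set of observations $(x,y)\in\bbR_+\times\bbR$ with distinct locations $x$. Listing the observations by location gives the set of histories its Borel structure. For $A\subseteq\bbR_+$, we write $K\cap A$ for the observations located in $A$.

Let $q(\cdot\mid x,K)$ be the posterior law of $Y(x)$ given $K$. We use the Markov property only in the following form, whose derivation is recalled in the appendix:
\begin{equation}
\label{markov}
q(\cdot\mid x,K)=q(\cdot\mid x,K\cap[u,v])
\qquad\text{if $u<x<v$ and $u,v$ are observed in $K$.}
\end{equation}
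Conditional laws are determined only up to null sets, so a statement about every history presupposes a choice of versions. As is implicit in \cite{CKF}, we take $q$ to be measurable in $(x,K)$ and to obey the Markov property at every history.

A \emph{policy} $\pi$ is a measurable map from histories to $\bbR_+\cup\{\Delta\}$, where $\Delta$ means ``stop''. Its \emph{run} from $H$ is the sequence $K_0=H,K_1,K_2,\dots$ defined as follows. If $\pi(K_s)$ is a new location $x$, then $K_{s+1}=K_s\cup\{(x,y)\}$, where $y$ has law $q(\cdot\mid x,K_s)$ given the past. Otherwise $K_{s+1}=K_s$. The number of samples taken is $\tau=\inf\{s\ge0:\pi(K_s)=\Delta\}$.

Let $f_k$, $k\in I$, be finitely many bounded measurable functions, with $f_k(Y(x))$ the reward for placing $x$ in class $k$. The best classification of a bounded interval $J$ given $K$ earns
\begin{equation}
\label{reward}
R_J(K)=\int_J\max_{k\in I}\int_{\bbR} f_k(y)\,q(dy\mid x,K)\,dx .
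\end{equation}
Each sample costs $c>0$. The \emph{payoff} of a run on $J$ is $R_J(K_\tau)-c\tau$, read as $-\infty$ when $\tau=\infty$. Payoffs are bounded above, so their expectations exist. The \emph{value} of $H$ is
\begin{equation}
V_J(H)=\sup_\pi\,\bbE^\pi\left[R_J(K_\tau)-c\tau\mid K_0=H\right].
\end{equation}
The supremum is over all policies, including those that sample outside $J$.

\section{Main Result for the Cost-Per-Sample Case}
\label{sec:main}

We prove the following.

\begin{thm}[{\cite[Theorem 1]{CKF}}]
\label{main}
Let $H$ be a history whose observations in $[a,b]$ are $(x_1,y_1),\dots,(x_{m+1},y_{m+1})$, with $a=x_1<\dots<x_{m+1}=b$. Put $H_i=\{(x_i,y_i),(x_{i+1},y_{i+1})\}$. Then
\begin{equation}
V_{[a,b]}(H)=\sum_{i=1}^m V_{[x_i,x_{i+1}]}(H_i).
\end{equation}
\end{thm}

Each summand depends on only four real numbers, however long $H$ is. This is what makes the dynamic program in \cite{CKF} tractable.

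To prove the theorem, we first place all runs on one probability space. For $1\le i\le m$, let $G_i=(x_i,x_{i+1})$ be the $i$th gap and $J_i=[x_i,x_{i+1}]$ its closure. Let $G_0=\bbR_+\setminus(G_1\cup\dots\cup G_m)$. Give each of $G_0,\dots,G_m$ a \emph{stack} $U_i=(U_{i,1},U_{i,2},\dots)$, with all entries independent and uniform on $(0,1)$. When a run with current history $K$ samples its $n$th new location $x$ in $G_i$, let it observe $Q(x,K,U_{i,n})$, where $Q(x,K,\cdot)$ is the quantile function of $q(\cdot\mid x,K)$.

\begin{lem}
\label{stacks}
Runs generated from the stacks have the law specified in Section \ref{sec:problem}.
\end{lem}

This is inverse transform sampling with a fresh uniform variable at each step. The verification is in the appendix.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
For $1\le i\le m$, call a policy $\sigma$ \emph{$i$-local} if it takes values in $G_i\cup\{\Delta\}$. Its run from $H_i$ uses only the stack $U_i$. Write $g_i(\sigma,U_i)$ for the payoff of this run on $J_i$, and let $L_i$ be the supremum of $\bbE[g_i(\sigma,U_i)]$ over $i$-local $\sigma$. It suffices to prove
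\begin{equation}
\label{goal}
V_{[a,b]}(H)=\sum_{i=1}^m L_i,
\end{equation}
because the same identity, applied to the interval $J_i$ and the history $H_i$, reads $V_{J_i}(H_i)=L_i$.

By (\ref{markov}) and (\ref{reward}), every history $K\supseteq H$ satisfies
\begin{align}
\label{additive}
R_{[a,b]}(K)&=\sum_{i=1}^m R_{J_i}(K\cap J_i),\\
\label{local}
Q(x,K,\cdot)&=Q(x,K\cap J_i,\cdot)\qquad(x\in G_i,\ 1\le i\le m).
\end{align}

\emph{Lower bound.} Choose an $i$-local policy $\sigma_i$ for each $i$. Let $\gamma(K)$ be the first of $\sigma_1(K\cap J_1),\dots,\sigma_m(K\cap J_m)$ that differs from $\Delta$, or $\Delta$ if there is none. A sample in $G_i$ leaves $K\cap J_j$ unchanged for $j\ne i$. So, by (\ref{local}), the run of $\gamma$ from $H$ carries out the runs of $\sigma_1,\dots,\sigma_m$ in turn. By (\ref{additive}), its payoff is $\sum_i g_i(\sigma_i,U_i)$. Taking expectations and then suprema gives $V_{[a,b]}(H)\ge\sum_iL_i$.

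\emph{Upper bound.} Let $\pi$ be any policy. For $1\le i\le m$, let $W_i=(U_j:0\le j\le m,\ j\ne i)$ be the other stacks. For each fixed value $w$ of $W_i$, define $\pi_{i,w}(K)$ by this rule:
\begin{quote}
Replay $\pi$ from $H$, generating the values outside $G_i$ from the stacks $w$ and looking up the values inside $G_i$ in $K$. Return the first requested location in $G_i$ that is missing from $K$. If there is none, return $\Delta$.
\end{quote}
Each step of the replay is measurable in $(w,K)$, and hence so is the location at which a lookup first fails. Thus $\pi_{i,w}(K)$ is jointly measurable, and each $\pi_{i,w}$ is an $i$-local policy.

Consider the actual run of $\pi$ from $H$ on an outcome with $\tau<\infty$, and let $N_i$ be the number of new observations it makes in $G_i$. Suppose $K$ consists of $H_i$ and the first $n$ of these observations. Then the replay defining $\pi_{i,W_i}(K)$ agrees with the actual run until that run stops or requests its $(n+1)$st new location in $G_i$. So $\pi_{i,W_i}$ stops if $n=N_i$, and otherwise samples that same location, where it observes the same value by (\ref{local}). Starting from $H_i$, it therefore takes exactly $N_i$ samples and ends at $K_\tau\cap J_i$. Since $\tau\ge\sum_iN_i$, equation (\ref{additive}) gives
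\begin{equation}
\label{pathwise}
R_{[a,b]}(K_\tau)-c\tau\;\le\;\sum_{i=1}^m\bigl(R_{J_i}(K_\tau\cap J_i)-cN_i\bigr)\;=\;\sum_{i=1}^m g_i(\pi_{i,W_i},U_i).
\end{equation}
When $\tau=\infty$, the payoff of $\pi$ is $-\infty$ and is again at most the last sum. Because $W_i$ is independent of $U_i$, Fubini's theorem gives
\[
\bbE\left[g_i(\pi_{i,W_i},U_i)\right]\;\le\;\sup_w\,\bbE\left[g_i(\pi_{i,w},U_i)\right]\;\le\;L_i .
\]
The expected payoff of $\pi$ is therefore at most $\sum_iL_i$, which proves (\ref{goal}).
\end{proof}

The replay also justifies a step that \cite{CKF} treats briefly. Passing from (3.8) to (3.9) in that paper requires that samples outside a subinterval be useless even when they are free. Simply skipping those samples leaves a rule that depends on their random values, whereas policies must be deterministic. Fixing $w$ removes that dependence.

\section{Conclusion}
\label{sec:conclusion}

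We have derived the decomposition theorem of \cite{CKF} from two comparisons that hold on every outcome. Local policies run in turn earn the sum of their payoffs, and an arbitrary policy earns at most the sum of the payoffs of its replays. The prior enters only through the identity (\ref{markov}) for the posterior at a single point. No path regularity, translation invariance or existence of an optimal policy is needed.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{stacks}}]
We have $Q(x,K,p)\le y$ if and only if $p\le q((-\infty,y]\mid x,K)$. Hence $Q$ is measurable, and $Q(x,K,\cdot)$ carries the uniform law to $q(\cdot\mid x,K)$. The histories $K_0,\dots,K_s$ determine which entry, if any, the next step uses. Let $E$ be an event in $\sigma(K_0,\dots,K_s)$ on which that entry is $U_{i,n}$. No entry is used twice, so $E$ is determined by the other entries and is independent of $U_{i,n}$. There are countably many pairs $(i,n)$, so the entry used is uniform given $K_0,\dots,K_s$.
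\end{proof}

\begin{proof}[\textbf{Derivation of (\ref{markov})}]
Fix the locations of $K$, and let $\calF$ be generated by the values of $Y$ at those in $[u,v]$. For bounded measurable $\varphi$, put $Z=\varphi(Y(x))-\bbE[\varphi(Y(x))\mid\calF]$. Let $A$, $B$ and $C$ be bounded measurable functions of the observed values to the left of $u$, in $[u,v]$, and to the right of $v$, respectively. The Markov property at $v$ and then at $u$ gives
\[
\bbE[ABZC]=\bbE\bigl[\bbE[A\mid Y(u)]\,BZ\,\bbE[C\mid Y(v)]\bigr]=0,
\]
since every factor in the middle expression other than $Z$ is $\calF$-measurable. By the monotone class theorem, $Z$ has conditional mean zero given all the observed values. Thus the posterior given $K\cap[u,v]$ is a version of the posterior given $K$.
\end{proof}

\end{document}
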